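# Active Labeling with Sparse Outputs: the Exact Price of One Question per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answering a yes/no question about a label is often much cheaper than providing the label. Active labeling aims at learning from one such question per sample. For median regression in $\mathbb R^m$, the guarantee of Cabannes (2022) requires a number of questions that is polynomial in $m$, even when the outputs merely encode $m$ classes. In this paper, we determine the optimal number of questions up to universal constants, jointly in the dimension, sparsity and size of the outputs, the size of the model, and the accuracy $\varepsilon$. Three regimes appear, in $\varepsilon^{-2}$, $\varepsilon^{-3}$ and $\varepsilon^{-4}$, and the last two depend only logarithmically on $m$. For the median surrogate of classification with $m\ge 1/\varepsilon$ classes, the answer is $\varepsilon^{-3}\log(em\varepsilon)$ for a model of unit size. The upper bounds only use half-space questions, while the lower bounds allow arbitrary adaptive ones. A thresholded stochastic gradient descent is optimal up to a logarithmic factor.

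## 1 Introduction

An annotator who cannot name the right class among thousands can often say whether it belongs to a given group. The thesis of Cabannes (2022) leads from passive partial supervision to this *active labeling* problem (see also Cabannes et al., 2022). Its main theorem on the subject ("Convergence rates", in the chapter "Streaming Stochastic Gradients") concerns median regression in $\mathbb R^m$ with a linear model of size $B$. After one half-space question on each of $T$ samples, stochastic gradient descent (SGD) has excess risk at most $Bm^{3/2}T^{-1/2}$. A companion theorem gives a lower bound of order $BT^{-1/2}$.

Part of this gap is an artifact. The mean absolute value of a coordinate on the unit sphere has order $m^{-1/2}$, rather than the $m^{-3/2}$ computed in the thesis. Its proof therefore already shows that $O(B^2m/\varepsilon^2)$ questions give excess risk $\varepsilon$. This corrected bound is our point of comparison. It is vacuous when there are more classes than questions, and the thesis leaves open how to exploit the structure of discrete outputs.

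**Contributions.** We consider outputs with at most $k$ nonzero coordinates and norm at most $D$. The setting of the thesis is $k=m$, $D=\infty$, and classification has $k=D=1$.

1. We show that the optimal number of questions has order
$$\frac{B^2}{\varepsilon^2}\,s\log\frac{em}{s},\qquad s=\min\Big\{m,\ \frac{kD}{\varepsilon},\ \frac{kB^2}{\varepsilon^2}\Big\}$$
(Theorem 1). At a fixed accuracy and sparsity, the cost of the output dimension falls from linear to logarithmic.
2. We modify SGD so that it achieves this order up to a logarithm, at the same order of cost per step (Theorem 2).
3. We determine the optimal number of questions when a sample may be queried repeatedly (Theorem 3).

**Related work.** The dense regime $s=m$ agrees with known prices of gradient compression (Mayekar and Tyagi, 2020; Acharya et al., 2021a), and we do not regard it as our main contribution. For convex optimization with public features and locally private labels, Chua et al. (2026) obtain the rate $\sqrt{m/T}$ and show that it is tight for sufficiently large $T$. Hutton et al. (2026) study one subset question per sample in realizable PAC classification.

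Sparsity is known to help in neighboring problems. Ghazi et al. (2024) obtain nearly dimension-free rates for centrally private optimization with sparse gradients. For sparse distribution estimation from few bits, where there are no inputs, see Acharya et al. (2021b) and Chen et al. (2021). The former prove a non-interactive lower bound with a factor $\log(m/s)$, and our hard instances resemble theirs. Interaction can remove such logarithms (Acharya et al., 2022). We show that it does not here.

We borrow several tools. Thresholding against coordinatewise noise goes back to Donoho and Johnstone (1994). Our sharpest upper bound combines Gaussian PAC-Bayes comparisons (Langford and Shawe-Taylor, 2002), second-order exponential weights (Cesa-Bianchi et al., 2007) and online chaining (Gaillard and Gerchinovitz, 2015). Lemma 5 adapts the leave-many-out argument of Blanc (2023).

## 2 Active labeling with sparse outputs

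In this section, we fix the model and the quantity to be determined.

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)\in\mathcal X\times\mathbb R^m$, with $\mathbb E\|Y\|<\infty$. The risk is $\mathcal R(f)=\mathbb E\|f(X)-Y\|$, for the Euclidean norm. The learner knows a feature map $\varphi$ into a separable Hilbert space $\mathcal H$, with $\|\varphi(x)\|\le\kappa$ for all $x$, as in the minimax theorem of the thesis.

**Assumption 1 (Linear model).** The risk is minimized over all measurable functions by some $f^*=\theta^*\varphi(\cdot)$, where $\theta^*\in\mathbb R^m\otimes\mathcal H$ has Hilbert–Schmidt norm at most $M$. We set $B=\kappa M$.

**Assumption 2 (Output structure).** Almost surely, $Y$ has at most $k$ nonzero coordinates and $\|Y\|\le D$, where $1\le k\le m$ and $D\in(0,\infty]$.

Assumption 1 is that of Cabannes (2022). Assumption 2 is void for $k=m$ and $D=\infty$.

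**Example 1 (Discrete outputs).** The median surrogate of the thesis encodes class $j$ by the basis vector $e_j$, so that $k=D=1$. Indicator vectors of at most $k$ tags among $m$ have $D=\sqrt k$.

The learner sees the inputs and may randomize. At step $t$, it chooses an index $i_t$ and a Borel set $S_t$ in view of the previous answers, and observes $\mathbf 1\{Y_{i_t}\in S_t\}$. It then returns a function $\hat f$. In the *streaming* variant, the indices must be distinct. Our streaming algorithms simply take $i_t=t$.

Let $T^*(\varepsilon)$ be the least $T$ such that, for every $(\mathcal X,\varphi)$, some streaming strategy with at most $T$ questions satisfies $\mathbb E\mathcal R(\hat f)-\mathcal R(f^*)\le\varepsilon$ for all distributions obeying both assumptions. Define $T^*_{\rm res}(\varepsilon)$ likewise when indices may repeat.

We normalize so that $\|\varphi(x)\|=1$ and $\|\theta^*\|\le B$. This is done by rescaling $\varphi$ and appending one coordinate on which $\theta^*$ vanishes. We write $a\asymp b$ when $a/b$ lies between two positive universal constants.

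## 3 Thresholded stochastic gradients

In this section, we present two facts behind our upper bounds, and the algorithm that they suggest. All proofs are in the appendix.

Let $g(z,y)=(z-y)/\|z-y\|$, with $g(y,y)=0$. It is a subgradient of $\|\cdot-y\|$ at $z$. We estimate it by a Gaussian version of the query of Cabannes (2022):
$$\hat g=\sqrt{\pi/2}\;\operatorname{sign}\langle U,z-y\rangle\;U,\qquad U\sim\mathcal N(0,I_m),\quad\operatorname{sign}0=1.\tag{1}$$

**Lemma 1 (Coordinatewise noise).** For fixed $z,y$ and $g=g(z,y)$, we have $\mathbb E\hat g=g$ and $\mathbb E\|\hat g\|^2=\pi m/2$. Moreover, $\mathbb E e^{\alpha(\hat g_j-g_j)}\le e^{\alpha^2}$ for all $j\le m$ and $\alpha\in\mathbb R$.

The noise is thus large in norm but moderate in each coordinate. This suggests the soft-thresholding $\operatorname{st}_\lambda(u)=\operatorname{sign}(u)(|u|-\lambda)_+$, applied coordinatewise. It may move a prediction by $\lambda\sqrt m$, but it increases the loss by much less.

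**Lemma 2 (Cost of shrinkage).** Let $y$ have at most $k$ nonzero coordinates. If $\|w\|_\infty\le\lambda$ and $w_jz_j\ge0$ for all $j$, then $\langle g(z,y),w\rangle\ge-\lambda\sqrt k$. Hence $\|z-y\|\le\|z+w-y\|+\lambda\sqrt k$.

Let $\Pi_D$ be the projection onto the centered ball of radius $D$, and set $1/\infty=0$.

**Algorithm 1 (Thresholded SGD).** Given $\gamma,\lambda>0$, start from $\theta_1=0$. For $t=1,\dots,T$:

1. Set $h_t=\Pi_D\operatorname{st}_\lambda(\theta_t\varphi(\cdot))$, $u_t=\theta_t\varphi(X_t)$ and $z_t=h_t(X_t)$.
2. Obtain $\hat g_t$ from (1) at $(z_t,Y_t)$, with a fresh direction $U_t$.
3. Update $\theta_{t+1}=\theta_t-\gamma\big(\hat g_t+(u_t-z_t)/D\big)\otimes\varphi(X_t)$.

Return $\hat f=T^{-1}\sum_th_t$.

The term $(u_t-z_t)/D$ damps the noise that accumulates below the threshold. It lowers the variance bound on each coordinate of this noise from order $\gamma^2T$ to order $\min\{\gamma^2T,\gamma D\}$. This is what turns $\varepsilon^{-4}$ into $\varepsilon^{-3}$.

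## 4 Statistical analysis

In this section, we state the optimal number of questions and compare Algorithm 1 with it. Define
$$s_0=k\min\{D/\varepsilon,\ B^2/\varepsilon^2\},\qquad s=\min\{m,s_0\}.$$

**Theorem 1 (Minimax number of questions).** There is a universal $c>0$ such that, for all $m,k,B,D$ and $0<\varepsilon\le c\min\{B,D\}$,
$$T^*(\varepsilon)\asymp\frac{B^2}{\varepsilon^2}\,s\log\frac{em}{s}.$$
The upper bound only uses the questions (1). If $D\le B$ and $m\ge400k$, the lower bound already holds for outputs with exactly $k$ nonzero entries, all equal to $D/\sqrt k$.

*Sketch, with details in Appendices A.3 and B.* By Lemma 2, coordinates of $f^*(x)$ below $\varepsilon/\sqrt k$ may be ignored, and at most $s$ others remain. Their location changes with $x$, so we aggregate thresholded Gaussian processes, coordinate by coordinate and scale by scale. For the lower bound, we hide about $s$ relevant coordinates at each input. We then reveal $N$ complete outputs per input, too few to locate those coordinates. Given these outputs, any further question carries at most $1/(N+1)$ nats. ∎

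Taking $k=D=1$ in Theorem 1 gives the following.

**Corollary 1 (Classification).** Restrict the outputs to $\{e_1,\dots,e_m\}$, with $m\ge400$, $B\ge1$ and $\varepsilon\le c$. The optimal number of streaming questions for the median surrogate has order
$$\frac{B^2m}{\varepsilon^2}\quad\text{if }m\le\frac1\varepsilon,\qquad\qquad\frac{B^2\log(em\varepsilon)}{\varepsilon^3}\quad\text{if }m\ge\frac1\varepsilon.$$

We do not know how to run the aggregation procedure in polynomial time. Algorithm 1 comes close to its guarantee.

**Theorem 2 (Rates of thresholded SGD).** Let $\varepsilon\le\min\{B,D\}$, $L=\log(em/k)$ and $T\ge800(B/\varepsilon)^2s_0L$. Set $\gamma=B^2/(\varepsilon T)$ and $\lambda=2\sqrt{L\min\{\gamma^2T,\gamma D\}}$. Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E\mathcal R(\hat f)-\mathcal R(f^*)\le\varepsilon$.

The better of Algorithm 1 and plain SGD is therefore always optimal within a factor $O(\log(em/k))$. It is optimal within a constant if $s=m$ or if $m/k\ge(s/k)^2$.

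## 5 Discussion

### 5.1 Resampling

When a sample may be queried again, a class can be found by dichotomy in $\lceil\log_2m\rceil$ questions. Cabannes (2022) asks whether a gradient strategy can beat this baseline, and suggests trading bias for variance. Algorithm 1 makes such a trade, and gains over plain SGD. With many classes, however, no strategy beats dichotomy by more than a constant.

**Theorem 3 (Minimax number of questions with resampling).** For $\varepsilon\le c\min\{B,D\}$,
$$T^*_{\rm res}(\varepsilon)\asymp\frac{B^2}{\varepsilon^2}\,k\log\frac{em}{k}.$$
In the setting of Corollary 1 with $m\ge\varepsilon^{-2}$, the optimal number of questions with resampling has order $B^2\varepsilon^{-2}\log m$.

For those classification problems, forbidding a second question on a sample multiplies the total budget by a factor of exact order $1/\varepsilon$.

### 5.2 Limitations

Like the theorem that they refine, our results concern the median risk and a worst-case feature map. They do not give minimax rates for the zero-one loss. Our algorithms use the knowledge of $B$, $D$ and $k$, and their predictors need not belong to the linear model. The lower bounds apply to all predictors.

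## 6 Conclusion

We have determined the number of binary questions needed for median regression with sparse outputs. The output dimension enters through an effective dimension that grows as the target error decreases. It remains open whether an efficient algorithm attains the exact logarithm when $s$ is close to $m$.

## A Proofs of the upper bounds

### A.1 Preliminaries

*Proof of Lemma 1.* If $z=y$, then $\hat g=\sqrt{\pi/2}\,U$ and the claims are clear. Otherwise, write $U=\langle U,g\rangle g+U^\perp$. Since $U^\perp$ is symmetric and independent of $\langle U,g\rangle$, the vector $\hat g$ has the law of $\sqrt{\pi/2}\,(|\langle U,g\rangle|g+U^\perp)$. This gives the two moments. Each coordinate is a $\sqrt{\pi/2}$-Lipschitz function of $U$. An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{\alpha(F-\mathbb EF)}\le e^{\alpha^2\ell^2/2}$ (Boucheron et al., 2013, Theorem 5.5), and $\pi/4\le1$. ∎

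*Proof of Lemma 2.* If $y_j=0$, then $g_j$ is a nonnegative multiple of $z_j$, so $g_jw_j\ge0$. The other coordinates contribute at least $-\lambda\sqrt k$ by Cauchy–Schwarz. The second claim follows by convexity. ∎

We use three further facts. First, almost surely,
$$\|f^*(X)\|\le\min\{B,D\},\qquad\|f^*(X)\|_1\le D\sqrt k.\tag{2}$$
Indeed, $Y$ lies in the closed convex set $\{\|z\|\le D,\ \|z\|_1\le D\sqrt k\}$, and projecting an outside prediction onto this set strictly decreases the loss.

Second, suppose that $h_t$ depends only on the steps before $t$. Put $z_t=h_t(X_t)$, $g_t=g(z_t,Y_t)$ and $\hat f=T^{-1}\sum_th_t$. By convexity, for any fixed bounded $f$,
$$\mathbb E\mathcal R(\hat f)-\mathcal R(f)\le\frac1T\sum_{t=1}^T\mathbb E\langle g_t,z_t-f(X_t)\rangle.\tag{3}$$

Third, averaged SGD started at zero, with unbiased subgradients of second moment at most $G^2$ and step $B/(G\sqrt T)$, has excess risk at most $BG/\sqrt T$. This classical bound follows from (3) by expanding $\|\theta_{t+1}-\theta^*\|^2$. With Lemma 1, it gives
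$$T^*(\varepsilon)\le\lceil\pi mB^2/(2\varepsilon^2)\rceil.\tag{4}$$

### A.2 Proof of Theorem 2

Write $\varphi_t=\varphi(X_t)$, $f_t=f^*(X_t)$, $\xi_t=\hat g_t-g_t$ and $\sigma^2=\min\{\gamma^2T,\gamma D\}$. Since $s_0,L\ge1$, we have $\gamma\le\varepsilon/(800s_0L)\le D$. Terms containing $1/D$ are absent when $D=\infty$.

**The noise.** Define $\Xi_1=0$ and
$$\nu_t=\Xi_t\varphi_t,\qquad\Xi_{t+1}=\Xi_t-\gamma(\xi_t+\nu_t/D)\otimes\varphi_t.$$
Fix $t$. Let $P_l=I-(\gamma/D)\varphi_l\otimes\varphi_l$, $v_l=P_{l+1}\cdots P_{t-1}\varphi_t$ and $c_l=\langle\varphi_l,v_l\rangle$. Unrolling the recursion gives $\nu_t=-\gamma\sum_{l<t}c_l\xi_l$. Since $v_{l-1}=P_lv_l$ and $\gamma\le D$,
$$\|v_{l-1}\|^2\le\|v_l\|^2-(\gamma/D)c_l^2,\qquad\|v_{t-1}\|=1.$$
Thus $|c_l|\le1$ and $\gamma^2\sum_lc_l^2\le\sigma^2$.

Condition on all the pairs $(X_i,Y_i)$. The $c_l$ are then constants, and Lemma 1 applies to $\xi_l$ given $U_1,\dots,U_{l-1}$. Hence $\mathbb Ee^{\alpha\nu_{t,j}}\le e^{\alpha^2\sigma^2}$, and $\mathbb P(|\nu_{t,j}|>x)\le2e^{-x^2/(4\sigma^2)}$. Set $\zeta_t=\operatorname{st}_\lambda(\nu_t)$. As $\lambda^2=4\sigma^2L$,
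$$\mathbb E\|\zeta_t\|^2\le m\int_0^\infty4x\,e^{-(\lambda^2+x^2)/(4\sigma^2)}dx=8m\sigma^2e^{-L}\le\lambda^2k.\tag{5}$$

**The signal.** Let $\bar\theta_t=\theta_t-\Xi_t$ and $w_t=\bar\theta_t\varphi_t-z_t$. Then $\bar\theta_{t+1}=\bar\theta_t-\gamma(g_t+w_t/D)\otimes\varphi_t$, so that
$$\frac{\|\bar\theta_t-\theta^*\|^2-\|\bar\theta_{t+1}-\theta^*\|^2}{2\gamma}=\Big\langle g_t+\frac{w_t}D,\ w_t+z_t-f_t\Big\rangle-\frac\gamma2\Big\|g_t+\frac{w_t}D\Big\|^2.$$
The subtracted term is at most $\gamma+\|w_t\|^2/D$. The right side is therefore at least
$$\langle g_t,z_t-f_t\rangle-\gamma+\langle g_t,w_t\rangle+\langle w_t,z_t-f_t\rangle/D.\tag{6}$$

We bound the last two terms, dropping the index $t$. Write $\operatorname{st}_\lambda(u)=(1+\beta)z$, where $\beta\ge0$, and $\beta>0$ only if $\|z\|=D$. Then
$$w=w'+\beta z-\zeta,\qquad w'=(u-\operatorname{st}_\lambda u)-(\nu-\operatorname{st}_\lambda\nu).$$
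Both brackets have coordinates in $[-\lambda,\lambda]$, and the first equals $\lambda\operatorname{sign}z_j$ wherever $z_j\ne0$. So $\|w'\|_\infty\le2\lambda$ and $w'_jz_j\ge0$. The three parts of $w$ contribute as follows.

- Lemma 2 gives $\langle g,w'\rangle\ge-2\lambda\sqrt k$, and (2) gives $\langle w',z-f\rangle/D\ge-2\lambda\sqrt k$.
- We have $\langle g,\beta z\rangle\ge0$ and $\langle\beta z,z-f\rangle\ge0$, because $\|Y\|\le D$ and $\|f\|\le D$.
- The part $-\zeta$ contributes at least $-3\|\zeta\|$, because $\|z-f\|\le2D$.

Summing (6) over $t$ and using (3) and (5),
$$\mathbb E\mathcal R(\hat f)-\mathcal R(f^*)\le\frac{B^2}{2\gamma T}+\gamma+7\lambda\sqrt k.$$
Finally, $\sigma^2=\gamma\varepsilon s_0/k$, so $\lambda^2k=4L\gamma\varepsilon s_0\le\varepsilon^2/200$. The bound is at most $\varepsilon(1/2+1/800+7/\sqrt{200})<\varepsilon$. ∎

### A.3 Upper bound in Theorem 1

We prove the following claim: if $\varepsilon\le\min\{B,D\}$, $s=s_0<m$, $L=\log(em/s)$ and $T\ge(B/\varepsilon)^2sL$, then excess risk $223\varepsilon$ is achievable.

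This suffices. Replacing $\varepsilon$ by $\varepsilon/223$ multiplies $s$ by a factor between $1$ and $223^2$. We apply the claim if the new value is below $m$, and (4) otherwise.

**Decomposition into scales.** Let $Z\sim\mathcal N(0,1)$. For $i\ge0$, set
$$a_i=2^i\varepsilon/\sqrt k,\qquad L_i=L+i,\qquad\tau_i=a_i/\sqrt{8L_i}.$$
The sequence $\tau_i$ is increasing. For $u\in\mathbb R$, define
$$F_i(u)=\mathbb E\operatorname{st}_{a_i}(u+\tau_iZ),\qquad\psi_i(u)=\operatorname{st}_{a_i}(u)-\mathbb E\operatorname{st}_{a_{i+1}}\Big(u+\sqrt{\tau_{i+1}^2-\tau_i^2}\,Z\Big).$$
Then $\mathbb E\psi_i(u+\tau_iZ)=F_i(u)-F_{i+1}(u)$.

For any $a,\tau\ge0$, the map $u\mapsto\mathbb E\operatorname{st}_a(u+\tau Z)$ is odd, nondecreasing and $1$-Lipschitz, so its value lies between $0$ and $u$. This value is also within $a$ of $u$. In particular, $|\psi_i|\le2a_i$.

If $|u|\le a_i/2$ and $x\ge0$, the bound $\mathbb P(|Z|>v)\le e^{-v^2/2}$ gives
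$$\mathbb P(|u+\tau_iZ|>a_i+x)\le e^{-L_i}e^{-x^2/(2\tau_i^2)}.\tag{7}$$
Integrating, $\mathbb E\operatorname{st}_{a_i}(u+\tau_iZ)^2\le2\tau_i^2e^{-L_i}\le a_i^2e^{-L_i}/4$. Applying this at scales $i$ and $i+1$, with Jensen's inequality, shows that $\mathbb E\psi_i(u+\tau_iZ)^2\le4a_i^2e^{-L_i}$ for $|u|\le a_i/2$.

By (2), at most $\min\{4B^2/a_i^2,\ 2D\sqrt k/a_i\}\le4s2^{-i}$ coordinates of $f^*(X)$ exceed $a_i/2$ in absolute value. Also $me^{-L_i}\le s2^{-i}$. Therefore, almost surely,
$$\sum_{j=1}^m\mathbb E_Z\,\psi_i\big(f_j^*(X)+\tau_iZ\big)^2\le20\,a_i^2\,s\,2^{-i}.\tag{8}$$

Choose $J$ with $a_J\ge2B$, and let $f^\circ=F_0(f^*)-F_J(f^*)$, coordinatewise. On $[-B,B]$, (7) gives $0\le F_J'\le e^{-L_J}$, so $\|F_J(f^*(x))\|\le2^{-J}B\le\varepsilon/2$. Lemma 2 applies with $z=F_0(f^*(x))$, $w=f^*(x)-z$ and $\lambda=a_0$. Hence
$$\mathcal R(f^\circ)\le\mathcal R(f^*)+3\varepsilon/2.\tag{9}$$

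**The procedure.** Let $(b_l)$ be an orthonormal basis of $\mathcal H$. Put $W(x)=\sum_l\omega_l\langle b_l,\varphi(x)\rangle$, where the $\omega_l$ are independent standard Gaussians under a prior $P$. For each scale $0\le i<J$ and coordinate $j\le m$, define
$$\beta_i=\frac{2^{i/2}\varepsilon}{4sa_i^2},\qquad\eta_t^i(\omega)=\psi_i(\tau_iW(X_t)),\qquad P_t^{ij}(d\omega)\propto\exp\Big(-\sum_{l<t}\big[\beta_i\hat g_{l,j}\eta^i_l+2\beta_i^2(\eta^i_l)^2\big]\Big)P(d\omega).$$
Let $h_t^{ij}(x)=\int\psi_i(\tau_iW(x))\,dP_t^{ij}$, and let $h_t$ have coordinates $\sum_{i<J}h_t^{ij}$. At step $t$, obtain $\hat g_t$ from the single question (1) at $(h_t(X_t),Y_t)$. Return the average of the $h_t$.

**Analysis.** Fix $(i,j)$, write $\beta=\beta_i$ and $\eta_t=\eta_t^i$, and let $\Lambda_t$ be the normalizing constant of $P_t^{ij}$. Since $s\ge k$, we have $\beta|\eta_t|\le\sqrt k/(2s)\le1/2$. Lemma 1 and the inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, give
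$$\mathbb E_{U_t}e^{-\beta\hat g_{t,j}\eta_t-2\beta^2\eta_t^2}\le e^{-\beta g_{t,j}\eta_t-\beta^2\eta_t^2}\le1-\beta g_{t,j}\eta_t.$$
Integrate against $P_t^{ij}$ and use Jensen's inequality. This yields $\mathbb E_{U_t}\log(\Lambda_{t+1}/\Lambda_t)\le-\beta g_{t,j}h_t^{ij}(X_t)$, where $\Lambda_1=1$.

Let $\theta_j^*$ be the $j$th row of $\theta^*$. Let $Q$ be obtained from $P$ by shifting each $\omega_l$ by $\langle\theta_j^*,b_l\rangle/\tau_i$. Then $\mathrm{KL}(Q\|P)=\|\theta_j^*\|^2/(2\tau_i^2)$, and under $Q$ the variable $\tau_iW(x)$ has the law of $f_j^*(x)+\tau_iZ$. The Gibbs variational inequality gives
$$\log\Lambda_{T+1}\ge-\mathrm{KL}(Q\|P)-\sum_t\int\big[\beta\hat g_{t,j}\eta_t+2\beta^2\eta_t^2\big]dQ.$$
Taking expectations and comparing the two bounds,
$$\sum_t\mathbb E\,g_{t,j}\Big(h_t^{ij}(X_t)-(F_i-F_{i+1})(f_j^*(X_t))\Big)\le\frac{\|\theta_j^*\|^2}{2\tau_i^2\beta_i}+2\beta_i\sum_t\mathbb E\int\eta_t^2\,dQ.$$
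By (8) and $L_i\le(1+i)L$, the sum of the right sides over $j$ is at most
$$2^{-i/2}\big(16B^2sL_i/\varepsilon+10\varepsilon T\big)\le2^{-i/2}(26+16i)\,\varepsilon T.$$
The sum of this over $i\ge0$ is below $221\varepsilon T$. On the left, the comparators telescope to $f^\circ$. By (3) and (9), the excess risk is at most $223\varepsilon$. ∎

### A.4 Upper bounds in Theorem 3

There are at most $(em/k)^k$ possible supports, so dichotomy finds that of $Y_t$ in $\lceil k\log_2(em/k)\rceil$ questions. If $z_t$ is the current prediction, $z_t-Y_t$ then lies in a known subspace of dimension at most $k+1$. Average $k+1$ independent estimates (1), with standard Gaussian directions in that subspace. The result is unbiased and has second moment at most $1+\pi/2<3$. Plain SGD on $\lceil3B^2/\varepsilon^2\rceil$ samples concludes. ∎

## B Proofs of the lower bounds

We take $\mathcal X=\{1,2,\dots\}$ and $\varphi(x)=(b_0+b_x)/\sqrt2$, for an orthonormal family $(b_l)_{l\ge0}$. The input is uniform on $[d]=\{1,\dots,d\}$. The law of the outputs depends on a random array $V$, and we bound the excess risk from below on average over $V$. Let $A=(A_1,\dots,A_T)$ be the answers. Let $\Omega$ gather the inputs and the randomness of the learner. It is independent of $V$.

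**Lemma 3 (Fano).** Let $V$ consist of $K$ independent uniform symbols in $[q]$, with $q\ge2$. If $I(V;A\mid\Omega)\le\frac K2\log q$, any estimate of $V$ from $(A,\Omega)$ has an expected fraction $p\ge1/20$ of wrong symbols. This applies whenever $T\le\frac K2\log_2q$, even with resampling.

*Proof.* Let $h$ be the binary entropy. Subadditivity of entropy, Fano's inequality and concavity give $\frac K2\log q\le H(V\mid A,\Omega)\le K(h(p)+p\log q)$. If $p<1/20$, then $h(p)<0.2<0.3\log q$, a contradiction. For the last claim, use $I(V;A\mid\Omega)\le T\log2$. ∎

### B.1 Noiseless instances

Take $k$ disjoint blocks of $\lfloor m/k\rfloor$ coordinates. Each block contains $q=2\lfloor m/k\rfloor\ge\max\{2,m/k\}$ signed basis vectors. Let $V$ select one of them for each input and each block. Set $r=30\varepsilon$ and $d=\lfloor B^2/(2r^2)\rfloor$. For $c$ small, $r\le D$ and $d\ge1$.

Given $X=x$, let $Y=y_x$ be $r/\sqrt k$ times the sum of the selected vectors. Both assumptions hold, with $\theta^*=\sqrt2\sum_xy_x\otimes b_x$.

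Decode each block of $\hat f(x)$ to the nearest possible value. Distinct values are at least $r\sqrt{2/k}$ apart. If a fraction $p_x$ of the blocks is wrong, then $\|\hat f(x)-y_x\|\ge r\sqrt{p_x/2}\ge rp_x/\sqrt2$. By Lemma 3, when $T\le\frac{dk}2\log_2q$ the excess risk is at least $r/(20\sqrt2)>\varepsilon$.

This proves the first lower bound of Theorem 3. It also proves that of Theorem 1 when $m<400k$, since then $s\log(em/s)\le m<400k$.

### B.2 Instances with hidden coordinates

Fix integers $n\ge200$ and $q\ge2$ with $knq\le m$, and reals $r>0$ and $\delta\in(0,1]$. We require that $\delta=1$ or $q=2$. Index $knq$ of the coordinates by $[k]\times[n]\times[q]$, and let $V$ be uniform on $[q]^{d\times k\times n}$.

Given $V$ and $X=x$, proceed independently in each block $l\in[k]$. Draw $I_l$ uniformly in $[n]$. With probability $\delta$ put $J_l=V_{x,l,I_l}$, and otherwise draw $J_l$ uniformly in $[q]$. The output and its conditional mean are
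$$Y=\frac r{\sqrt k}\sum_{l=1}^ke_{l,I_l,J_l},\qquad(\mu_x)_{l,i,j}=\frac r{n\sqrt k}\Big(\delta\mathbf 1\{j=V_{x,l,i}\}+\frac{1-\delta}q\Big).$$

**Lemma 4 (Geometry of the median).** For each $V$, the risk has a minimizer $f^*=\theta^*\varphi(\cdot)$ with $\|\theta^*\|^2\le(1+8d\delta^2)r^2/n$. If a strategy satisfies $I(V;A\mid\Omega)\le\frac12dkn\log q$, its average excess risk exceeds $r\delta^2/(400n)$.

*Proof.* Fix $V$ and $x$, take expectations given $X=x$, and write $\mu=\mu_x$ and $R(z)=\mathbb E\|z-Y\|$. We have $\|Y\|=r$ and $\|\mu\|\le r/\sqrt n$, so $\|\mu-Y\|\ge2r/3$. The blocks are independent and each coordinate is selected with probability at most $1/n$, so $\operatorname{Cov}(Y)\preceq(r^2/n)I$.

Let $g=g(\mu,Y)$. The variable $\langle\mu,Y\rangle$ ranges in an interval of length $r^2\delta/n$, so $\|\mu-Y\|^2$ ranges in one of length $2r^2\delta/n$. By the mean value theorem, $1/\|\mu-Y\|$ stays within $2\delta/(rn)$ of a constant. Since $\mu-Y$ is centered, the covariance bound gives, for every vector $\Delta$,
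$$|\mathbb E\langle g,\Delta\rangle|\le2\delta n^{-3/2}\|\Delta\|,\qquad\mathbb E\langle g,\Delta\rangle^2\le\frac9{4n}\|\Delta\|^2\le\frac14\|\Delta\|^2.$$

Let $\|z\|\le r$ and $\Delta=z-\mu$. We have $\langle g,z-Y\rangle=\|\mu-Y\|+\langle g,\Delta\rangle$ and $\|z-Y\|^2-\langle g,z-Y\rangle^2=\|\Delta\|^2-\langle g,\Delta\rangle^2$. Factoring the difference of squares and using $\|z-Y\|\le2r$,
$$\|z-Y\|\ge\|\mu-Y\|+\langle g,\Delta\rangle+\frac{\|\Delta\|^2-\langle g,\Delta\rangle^2}{4r}.$$
Consequently,
$$R(z)-R(\mu)\ge\frac{3\|\Delta\|^2}{16r}-\frac{2\delta\|\Delta\|}{n^{3/2}}\ge\frac{\|\Delta\|^2}{8r}-\frac{16r\delta^2}{n^3}.\tag{10}$$

Projection onto the ball of radius $r$ does not increase $R$. We may thus take a minimizer $f^*(x)$ in this ball, and assume that $\hat f(x)$ lies in it too. By the first inequality in (10), $\|f^*(x)-\mu_x\|\le\frac{32}3r\delta n^{-3/2}\le r\delta/\sqrt n$.

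Let $\mu_0$ have its $knq$ indexed coordinates equal to $r/(nq\sqrt k)$, and the others zero. Then $\|\mu_0\|^2\le r^2/(2n)$ and $\|\mu_x-\mu_0\|\le r\delta/\sqrt n$. The first claim follows with
$$\theta^*=\sqrt2\Big(\mu_0\otimes b_0+\sum_{x\le d}(f^*(x)-\mu_0)\otimes b_x\Big).$$

Estimate $V_{x,l,i}$ by an index $j$ maximizing $\hat f(x)_{l,i,j}$. Each wrong symbol adds at least $r^2\delta^2/(2kn^2)$ to $\|\hat f(x)-\mu_x\|^2$. Combine Lemma 3, (10) and $R(f^*(x))\le R(\mu_x)$. The average excess risk is at least
$$\frac{r\delta^2}n\Big(\frac1{320}-\frac{16}{n^2}\Big)>\frac{r\delta^2}{400n}.\qquad∎$$

### B.3 Information carried by one question

Let $G$ consist of $N$ additional outputs for each $x\in[d]$. Given $V$, they are drawn from the law of $Y$ given $X=x$, independently of each other and of everything else. The learner does not see them.

**Lemma 5 (Information beyond an auxiliary sample).** Every streaming strategy satisfies
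$$I(V;A\mid\Omega)\le I(V;G)+\frac T{N+1}.$$

*Proof.* By the chain rule, $I(V;A\mid\Omega)\le I(V;G)+\sum_tI(V;A_t\mid G,\Omega,A_{<t})$.

The input $x=X_{i_t}$ and the set $S_t$ are functions of $(\Omega,A_{<t})$. Let $p$ be the mass of $S_t$ under the law of $Y$ given $V$ and $X=x$. The index $i_t$ is new, so $A_t$ is Bernoulli with parameter $p$ given $(V,G,\Omega,A_{<t})$.

Let $C$ count the outputs of $G$ at $x$ that fall in $S_t$. Given $(V,\Omega,A_{<t})$, it is binomial with parameters $(N,p)$. The estimate $\hat p=(C+1)/(N+2)$ is a function of $(G,\Omega,A_{<t})$. The variational bound on mutual information and Jensen's inequality give
$$I(V;A_t\mid G,\Omega,A_{<t})\le\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\hat p)\big)\le\log\mathbb E\Big[\frac{p^2}{\hat p}+\frac{(1-p)^2}{1-\hat p}\Big].$$
For a binomial variable, $\mathbb E[p/(C+1)\mid p]=(1-(1-p)^{N+1})/(N+1)\le1/(N+1)$. The same holds with $1-p$ and $N-C$. The last expression is thus at most $\log\frac{N+2}{N+1}\le\frac1{N+1}$. ∎

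Given $V$, the law of $(I_l,J_l)$ has divergence at most $2\delta^2\log q$ from the uniform law. Indeed, this divergence equals $\log q$ if $\delta=1$. If $q=2$, it is at most the chi-square divergence, which equals $\delta^2$. Hence $I(V;G)\le2dNk\delta^2\log q$.

Take $N=\lfloor n/(8\delta^2)\rfloor$. Both terms in Lemma 5 are at most $\frac14dkn\log q$, and so Lemma 4 applies, whenever
$$T\le\frac{dkn^2\log q}{32\delta^2}.\tag{11}$$

### B.4 Choice of the parameters

Assume $m\ge400k$, and set
$$n_1=\Big\lfloor\min\Big\{\frac D{400\varepsilon},\Big(\frac B{1600\varepsilon}\Big)^2\Big\}\Big\rfloor,\qquad n=\min\Big\{n_1,\Big\lfloor\frac m{2k}\Big\rfloor\Big\},\qquad r=\min\Big\{D,\frac{B\sqrt n}4\Big\}.$$
For $c$ small, $n\ge200$. Moreover, $r/n\ge400\varepsilon$, $kn\le s$ and $kn\asymp s$. If $D\le B$, then $r=D$.

- If $n=n_1$, take $\delta=1$ and $q=\lfloor m/(kn)\rfloor$. Since $n_1$ is at least half of the minimum that defines it, $r/n\le800\varepsilon$.
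- Otherwise, take $q=2$ and $\delta^2=400n\varepsilon/r$.

In both cases, $400\varepsilon\le r\delta^2/n\le800\varepsilon$. We also have $q\ge\max\{2,m/(2kn)\}$, so $\log(em/s)\le4\log q$.

Take $d=\lfloor B^2n/(16r^2\delta^2)\rfloor\ge1$. Lemma 4 gives $\|\theta^*\|^2\le B^2/16+B^2/2$, so both assumptions hold. By (11) and Lemma 4, excess risk at most $\varepsilon$ for every $V$ requires
$$T>\frac{dkn^2\log q}{32\delta^2}\ge\frac{B^2\,kn\log q}{1024\,(r\delta^2/n)^2}\ge c'\,\frac{B^2}{\varepsilon^2}\,s\log\frac{em}s,$$
for a universal $c'>0$. This completes the proof of Theorem 1.

Finally, let $k=D=1\le B$ and $m\ge\varepsilon^{-2}$. For $c$ small, these choices give $n=\lfloor1/(400\varepsilon)\rfloor$, $r=\delta=1$, $q\ge\sqrt m$ and $d\ge B^2n/32$. The outputs are basis vectors. By Lemmas 3 and 4, a strategy with resampling needs
$$T>\tfrac12dn\log_2q\ge\tfrac1{128}B^2n^2\log_2m,$$
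which has order $B^2\varepsilon^{-2}\log m$. This completes the proof of Theorem 3. ∎
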